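\documentclass[10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\epsilon}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\intr}{int}

\title{\LARGE\bf Strong Invariance Without Strict Feasibility: A Universal\\ Barrier Function for Constraints with a Linear Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

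\begin{document}
\maketitle

\begin{abstract}
Feasibility guarantees for controllers built from several control barrier functions usually require an input that satisfies the barrier inequalities strictly. We remove this margin for locally Lipschitz control-affine systems with compact convex input sets. Let the safe set be compact and defined by finitely many $\mathcal C^1$ inequalities with a linear error bound. We prove that some feedback keeps all Filippov solutions in the set if and only if the active, non-strict inequalities are feasible at each boundary point. The feedback is obtained from one always-feasible linear constraint, whose barrier function depends only on the set, and which excludes no safe trajectory. The result fails if the linear lower bound on the constraint violation is replaced by any bound of smaller order. The same construction shows that Clarke tangency is sufficient on compact sets with Lipschitz boundary. It is also necessary when such a set is a nested union and intersection of $\mathcal C^1$ constraints, each used once, with independent active gradients.
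\end{abstract}

\section{Introduction}

A control barrier function (CBF) turns a state constraint into an inequality that is linear in the input, so that safe inputs can be found by convex optimization \cite{ames}. With several constraints and bounded inputs, two difficulties appear. The inequalities may have no common solution, and a solution may depend discontinuously on the state. In the second case the closed loop becomes a differential inclusion, and safety must be proved for all of its solutions \cite{glot}.

Usevitch, Garg, and Panagou \cite{ugp} treated this problem with Clarke tangent cones. They consider strict CBFs of class $\mathcal C^{1,1}_{loc}$ with compact, pairwise transversal sublevel sets, and a polytope of inputs. Their main theorem \cite[Thm.~4]{ugp} states that measurable inputs from a contraction of the feasible set keep the state in the intersection for as long as the feasible set has interior. Invariance for all time follows if it has interior throughout a neighborhood of the intersection \cite[Cor.~2]{ugp}. Later work covers differential inclusions \cite{isaly}, discontinuous dynamics with nested unions and intersections \cite{aac}, and combinatorial compositions \cite{ong}. The feasibility guarantees in these papers also rest on strict inequalities, as does the earlier Lipschitz feedback of Clarke, Ledyaev, and Stern \cite{cls}. Other results assume that the optimization problem is feasible near the set \cite{coker}, or derive a CBF from a given locally Lipschitz safe feedback \cite{mestres}.

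The only obviously necessary condition is weak invariance: from each safe state, some trajectory stays safe. Under this condition, proximal aiming, which steers toward a Euclidean nearest point, keeps Euler solutions safe on any closed set \cite[Ch.~4]{clsw}. On a set of positive reach \cite{federer}, the squared distance is continuously differentiable near the set, and the same estimate covers Filippov solutions. We regard that case as known; it includes intersections of $\mathcal C^{1,1}$ constraints with a linear error bound. Related work includes Veliov's study of set-valued feedback for viability \cite{veliov} and the study of viable solution sets under Clarke tangency in \cite{bk}. Positive reach can fail for a single $\mathcal C^1$ constraint, and it fails at the reentrant corners of a union of smooth sets. Proximal aiming can then have unsafe Filippov solutions (Example~\ref{ex:aim}).

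The first contribution of this paper is a necessary and sufficient version of the all-time invariance result of \cite{ugp}, which needs neither a margin nor positive reach. Throughout, the dynamics are locally Lipschitz and control-affine, and the input set is compact and convex. For a compact intersection of $\mathcal C^1$ constraints with a linear error bound, we construct one function that is a barrier for \emph{every} system under which the set is weakly invariant (Theorem~\ref{thm:main}). The resulting constraint is always feasible, and its closed-loop solutions from the set are exactly the safe trajectories of the system. The order of the error bound is sharp (Theorem~\ref{thm:sharp}). For arbitrary compact sets a weaker statement, on Carath\'eodory solutions, remains true (Theorem~\ref{thm:cara}).

The second contribution concerns nonsmooth safe sets. On a compact set with Lipschitz boundary, one admissible velocity in the Clarke tangent cone at each boundary point suffices for a safe feedback (Corollary~\ref{cor:wedged}). For compact nested unions and intersections in which each constraint occurs once and the relevant gradients are independent, this condition is also necessary (Theorem~\ref{thm:bool}). These results lie outside the positive reach case even when all constraints are affine.

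The construction has two main steps. Nearest points become locally unique when the Euclidean ball is replaced by a suitably placed parallelepiped. The resulting local distance functions are then joined by letting them vary on disjoint ranges of scales. The first step resembles the use of the Haar condition in Chebyshev approximation. The remaining tools are borrowed: smoothing with control of the gradient \cite{cr}, a degree argument in the spirit of \cite{ryan}, and Krylov's selection method as adapted to semiflows in \cite{ck}.

\section{Notation}

The Euclidean norm is $\nrm{\cdot}$, the closed unit ball is $\bar B$, and $B(x,r)$ is an open ball. For a nonempty closed set $S\subset\R^n$, we write $\partial S$ for its boundary and $d_S$ for its Euclidean distance function. For another norm $\nu$, we put $d_S^\nu(x)=\min_{p\in S}\nu(x-p)$. The convex hull is denoted by $\co$.

The Clarke tangent cone $T_S(p)$ consists of the vectors $v$ such that $d_S(y+tv)/t\to0$ as $y\to p$ in $S$ and $t\downarrow0$. Its polar is the Clarke normal cone $N_S(p)$. The contingent cone $T_S^B(p)$ consists of the $v$ with $\liminf_{t\downarrow0}d_S(p+tv)/t=0$. A vector $\xi$ is a Fr\'echet normal at $p$ if $\ip{\xi,p'-p}\le o(\nrm{p'-p})$ for $p'\in S$. The set $S$ is \emph{wedged}, or has Lipschitz boundary, if near each boundary point it is the hypograph of a Lipschitz function in some orthonormal coordinates.

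The Clarke generalized gradient of a locally Lipschitz function $V$ is $\partial V$. Lie derivatives are written $L_fh=\nabla h^Tf$ and $L_gh=\nabla h^Tg$. The standard facts that we use are listed as (F1)--(F4) in the Appendix.

\section{Problem Formulation}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\U\subset\R^m,
\end{equation}
under the following standing assumption.

\begin{assume}\label{as:sys}
The maps $f$ and $g$ are locally Lipschitz, and $\U$ is nonempty, compact, and convex.
\end{assume}

Put $F(x)=f(x)+g(x)\U$. The \emph{trajectories} of \eqref{eq:sys} are the locally absolutely continuous solutions of $\dot x\in F(x)$. A compact set $S$ is \emph{weakly invariant} if from each of its points some trajectory remains in $S$ for all $t\ge0$.

\begin{define}
A \emph{regulator} for a compact set $S$ is an upper semicontinuous map $K$, defined on an open set $D\supset S$, whose values are nonempty compact convex subsets of $\U$. It is \emph{safe} if $S$ is strongly invariant for
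\begin{equation}\label{eq:cl}
\dot x\in G_K(x):=f(x)+g(x)K(x),
\end{equation}
that is, if every solution of \eqref{eq:cl} starting in $S$ remains in $S$.
\end{define}

By (F3), a safe regulator has solutions on $[0,\infty)$ from every point of $S$, so its existence implies weak invariance. The Filippov and Krasovskii regularizations of a measurable feedback $k:D\to\U$ are regulators, and \eqref{eq:cl} then defines the Filippov and Krasovskii solutions of the closed loop. If $k$ is a selection of a regulator $K$, both regularizations are contained in $K$. Hence a safe regulator exists exactly when some measurable feedback keeps all Filippov solutions in $S$.

Given $h_1,\dots,h_{N_h}\in\mathcal C^1(\R^n)$, define
\[
S_i=\{x:h_i(x)\le0\},\qquad S_I=\bigcap_{i=1}^{N_h}S_i,
\]
and let $I(x)=\{i:h_i(x)=0\}$.

\begin{assume}\label{as:eb}
The set $S_I$ is nonempty and compact, and there is $\kappa>0$ such that, on a neighborhood of $S_I$,
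\begin{equation}\label{eq:eb}
d_{S_I}(x)\le\kappa\max\{0,h_1(x),\dots,h_{N_h}(x)\}.
\end{equation}
\end{assume}

The bound \eqref{eq:eb} holds for affine constraints \cite{hoffman}. It also holds if at each $x\in S_I$ some $v$ satisfies $\ip{\nabla h_i(x),v}<0$ for all $i\in I(x)$, which is the Mangasarian--Fromovitz condition \cite{robinson}. Unlike that condition, it allows opposite gradients and sets with empty interior.

\begin{remark}\label{rem:ugp}
The hypotheses of \cite[Cor.~2]{ugp} imply Assumption~\ref{as:eb}. There, for each $x\in S_I$, the set of $u\in\U$ satisfying
\begin{equation}\label{eq:usual}
L_fh_i(x)+L_gh_i(x)u\le-\alpha_i(h_i(x))\quad\text{for all }i
\end{equation}
has an interior point $\bar u$, the $\alpha_i$ being extended class-$\mathcal K_\infty$ functions. For $i\in I(x)$, the left side is affine in $u$ and nonpositive near $\bar u$. It is negative at some input because $h_i$ is a strict CBF, so it is negative at $\bar u$. Thus $v=f(x)+g(x)\bar u$ verifies the Mangasarian--Fromovitz condition.
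\end{remark}

Our goal is a safe regulator whenever $S_I$ is weakly invariant. The next two examples show that the usual constructions do not provide one.

\begin{Example}\label{ex:square}
Let $S_I=[-1,0]^2$, defined by $h_1=x_1$, $h_2=x_2$, $h_3=-1-x_1$, $h_4=-1-x_2$, and let
\[
\dot x_1=-x_2u,\qquad \dot x_2=1-u,\qquad u\in[0,1].
\]
Using $u=0$ until $x_2=0$, and $u=1$ afterwards, keeps the state safe. Tangency forces $u=0$ at $(0,x_2)$ for $x_2<0$, and $u=1$ at the origin. So no continuous feedback is safe. No locally Lipschitz regulator is safe either, since it would have a continuous selection. At $(0,x_2)$ with $x_2<0$, the inequalities \eqref{eq:usual} require $1\le-\alpha_2(x_2)$. They are therefore infeasible at points arbitrarily close to the origin, for every choice of the $\alpha_i$.
\end{Example}

\begin{Example}\label{ex:aim}
Let $h_1=x_2-|x_1|^{5/4}$, $h_2=\nrm{x}^2-1$, and $\dot x=(0,1)+u$ with $\nrm u\le1$. Active gradients are independent, and $S_I$ is weakly invariant because $0\in F(x)$. Outside $S_I$, proximal aiming uses $u=(p-x)/\nrm{p-x}$, where $p$ is a Euclidean nearest point. For small $y>0$, the nearest points to $(0,y)$ are $(\pm s,s^{5/4})$, where $y=\frac45s^{3/4}+s^{5/4}$. The average of the two one-sided limits of the velocity is $(0,1-\cos\vartheta)$, with $\tan\vartheta=\frac54s^{1/4}$. As $y\downarrow0$, its second component is asymptotic to a positive multiple of $y^{2/3}$. Hence a Filippov solution leaves $S_I$ from the origin along the vertical axis.
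\end{Example}

\section{Main Results}

We look for a regulator of the form
\begin{equation}\label{eq:K}
K_\lambda(x)=\{u\in\U:L_fH(x)+L_gH(x)u\le\lambda H(x)\},
\end{equation}
where $H$ vanishes on the safe set and is positive outside it. Safety will follow from Gr\"onwall's inequality. The difficulty is feasibility. With no margin available, the direction of $\nabla H(x)$ must agree with a nearby normal of the set up to an error proportional to the distance from $x$ to the set.

\subsection{Invariance of a Single Set}

We first work with one closed set, without reference to defining functions.

\begin{define}
A nonempty closed set $S$ has \emph{local projections} if for each $\bar x\in\partial S$ there are a norm $\nu$ and a neighborhood of $\bar x$ in which every point has a unique $\nu$-nearest point in $S$. The norm may depend on $\bar x$.
\end{define}

Uniqueness places the whole generalized gradient of the distance in one normal cone.

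\begin{lemma}\label{lem:grad}
If $x\notin S$ has a unique $\nu$-nearest point $p$ in the closed set $S$, then $\partial d_S^\nu(x)\subset N_S(p)$.
\end{lemma}

\begin{proof}
Let $d_S^\nu$ be differentiable at $y$, and let $p_y$ be a $\nu$-nearest point to $y$. For $p'\in S$,
\[
d_S^\nu(y+p'-p_y)\le\nu(y-p_y)=d_S^\nu(y).
\]
Thus $\nabla d_S^\nu(y)$ is a Fr\'echet normal at $p_y$. As $y\to x$, uniqueness gives $p_y\to p$. By (F1), every limit of these gradients lies in the convex set $N_S(p)$. The claim follows from (F2).
\end{proof}

Different norms give different nearest points, and no single input need be tangent at all of them. For this reason we do not average the local distances directly. We first compose them with staircase functions, chosen so that at most one of the compositions varies near any given point.

\begin{lemma}\label{lem:glue}
Let $S$ have local projections and a nonempty compact boundary. There are $r_0>0$, $C_0\ge1$, and a locally Lipschitz function $V_0$ on $O=\{0<d_S<r_0\}$ with
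\[
d_S/C_0\le V_0\le C_0d_S,\qquad \partial V_0\subset C_0\bar B,
\]
such that for each $x\in O$ some $p\in\partial S$ satisfies
\begin{equation}\label{eq:glue}
\begin{aligned}
\nrm{x-p}&\le C_0d_S(x),\\
\partial V_0(x)&\subset N_S(p)+C_0d_S(x)\bar B.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Cover $\partial S$ by open sets $W_1,\dots,W_R$ such that nearest points for a norm $\nu_j$ are unique on $W_j$. Write $d_j=d_S^{\nu_j}$, and choose $c\ge1$ with $\nrm{\cdot}/c\le\nu_j\le c\nrm{\cdot}$ for all $j$. Then $d_j$ is $c$-Lipschitz and
\begin{equation}\label{eq:comp}
d_S/c\le d_j\le c\,d_S.
\end{equation}
Choose $r_0>0$ and nonnegative $\chi_j\in\mathcal C_c^\infty(W_j)$ whose sum is $1$ on $\{d_{\partial S}<r_0\}$. This set contains $O$.

Put $\rho=2c^2$ and define
\begin{align*}
A_j&=\bigcup_{l\in\mathbb Z}\big[\rho^{2(lR+j)},\rho^{2(lR+j)+1}\big],\\
\theta_j(s)&=\int_0^s\mathbf 1_{A_j}(t)\,dt.
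\end{align*}
Each $\theta_j$ is nondecreasing, $1$-Lipschitz, and positive on $(0,\infty)$. Since $\theta_j(\rho^{2R}s)=\rho^{2R}\theta_j(s)$, there is $c_0>0$ with $c_0s\le\theta_j(s)\le s$ for all $j$ and all $s>0$. Set
\begin{equation}\label{eq:V0}
V_0(x)=\sum_{j=1}^R\chi_j(x)\,\theta_j(d_j(x)).
\end{equation}
Then $(c_0/c)d_S\le V_0\le c\,d_S$ on $O$.

Fix $x\in O$. For $j\ne j'$, an element of $A_j$ and an element of $A_{j'}$ differ by a factor of at least $\rho$. By \eqref{eq:comp}, $d_j(x)$ and $d_{j'}(x)$ differ by a factor of at most $c^2<\rho$. So at most one index $j_*$ satisfies $d_{j_*}(x)\in A_{j_*}$. Each $A_j$ is closed in $(0,\infty)$, so $\theta_j\circ d_j$ is constant near $x$ for every other $j$. The rules in (F2) give
\begin{align*}
\partial V_0(x)\subset{}&\sum_j\theta_j(d_j(x))\nabla\chi_j(x)\\
&+\chi_{j_*}(x)\,[0,1]\,\partial d_{j_*}(x),
\end{align*}
where the last term is $\{0\}$ if $j_*$ does not exist.

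The sum has norm at most $c\,d_S(x)\sum_j\sup\nrm{\nabla\chi_j}$, and the last term lies in $c\bar B$. Suppose that $j_*$ exists and $\chi_{j_*}(x)>0$. Then $x\in W_{j_*}$, and we let $p$ be the $\nu_{j_*}$-nearest point to $x$. We have $\nrm{x-p}\le c^2d_S(x)$, and the last term lies in $N_S(p)$ by Lemma~\ref{lem:grad}. In all other cases the last term is $\{0\}$, and we let $p$ be any Euclidean nearest point. All claims now hold for a sufficiently large $C_0$ independent of $x$.
\end{proof}

The function $V_0$ can be smoothed while keeping a single normal cone in \eqref{eq:glue}. Approximations of this kind are studied in \cite{cr}; we prove the version needed here.

\begin{lemma}\label{lem:smooth}
In the setting of Lemma~\ref{lem:glue}, there are $C\ge1$ and $V\in\mathcal C^\infty(O)$ with $d_S/C\le V\le Cd_S$ and $\nrm{\nabla V}\le C$, such that for each $x\in O$ some $p\in\partial S$ and $\xi\in N_S(p)$ satisfy
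\begin{equation}\label{eq:V}
\nrm{x-p}\le Cd_S(x),\quad \nrm{\nabla V(x)-\xi}\le Cd_S(x).
\end{equation}
\end{lemma}

\begin{proof}
For $y\in O$ put $Q_y=\partial V_0(y)+d_S(y)\bar B$, a compact convex set. By upper semicontinuity there is $\delta_y\in(0,d_S(y)/4)$ such that $B(y,2\delta_y)\subset O$ and $\partial V_0\subset Q_y$ on this ball. Take a locally finite smooth partition of unity $\{\zeta_l\}_{l\ge1}$ on $O$, with nonempty compact supports $Z_l\subset B(y_l,\delta_{y_l})$.

Each $Z_l$ meets only finitely many $Z_{l'}$. Let $V_l$ be a mollification of $V_0$ with a nonnegative kernel whose radius is smaller than all the corresponding $\delta_{y_{l'}}$. Take the radius so small that, on $Z_l$,
\[
|V_l-V_0|\le V_0/2,\qquad |V_l-V_0|\,\nrm{\nabla\zeta_l}\le2^{-l}d_S.
\]
Then $V=\sum_l\zeta_lV_l$ is smooth, $V_0/2\le V\le3V_0/2$, and
\[
\nabla V=\sum_l\zeta_l\nabla V_l+\sum_l(V_l-V_0)\nabla\zeta_l.
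\]

Given $x\in O$, fix $l'$ with $x\in Z_{l'}$ and put $y=y_{l'}$. Whenever $x\in Z_l$, the vector $\nabla V_l(x)$ is an average of gradients of $V_0$ at points of $B(y,2\delta_y)$, so it lies in $Q_y$. Therefore $\nabla V(x)\in Q_y+d_S(x)\bar B$. Also $\nrm{x-y}\le d_S(y)/4$, which gives $d_S(y)\le\frac43d_S(x)$. The lemma follows by applying Lemma~\ref{lem:glue} at $y$.
\end{proof}

These lemmas do not involve the dynamics, which enter only through the \emph{Clarke tangency condition}
\begin{equation}\label{eq:clarke}
F(p)\cap T_S(p)\ne\emptyset\qquad\text{for all }p\in\partial S.
\end{equation}

\begin{theorem}\label{thm:single}
Let $S$ be compact and have local projections. There are an open set $D\supset S$, a constant $C\ge1$, and a function $H\in\mathcal C^1(D)\cap\mathcal C^\infty(D\setminus S)$, depending only on $S$, with
\begin{equation}\label{eq:H}
d_S^2/C^2\le H\le C^2d_S^2,
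\end{equation}
such that the following holds. For every system satisfying Assumption~\ref{as:sys} and \eqref{eq:clarke}, and all sufficiently large $\lambda$:
\begin{itemize}
\item[(i)] $K_\lambda$ is a safe regulator on $D$, and all solutions of $\dot x\in G_{K_\lambda}(x)$ satisfy
\[
d_S(x(t))\le C^2e^{\lambda t/2}d_S(x(0)).
\]
\item[(ii)] The solutions starting in $S$ are exactly the trajectories of \eqref{eq:sys} that lie in $S$.
\item[(iii)] $K_\lambda$ has a Borel selection $k$, smooth on $D\setminus S$, such that $\dot x=f(x)+g(x)k(x)$ has a Carath\'eodory solution on $[0,\infty)$ from every point of $S$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $V$ from Lemma~\ref{lem:smooth} and let $D=\{d_S<r_0\}$. Put $H=V^2$ on $O=D\setminus S$ and $H=0$ on $S$. Then \eqref{eq:H} holds, and $\nrm{\nabla H}\le2C^2d_S$ on $O$. Hence $H\in\mathcal C^1(D)$, with $\nabla H=0$ on $S$.

Let $M$ and $L$ be a bound and a Lipschitz constant for $x\mapsto f(x)+g(x)u$ on $\bar D$, uniform in $u\in\U$. Given $x\in O$, take $p$ and $\xi$ as in \eqref{eq:V}. Choose $u\in\U$ with $v=f(p)+g(p)u\in T_S(p)$. Since $\ip{\xi,v}\le0$,
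\begin{align}
&\ip{\nabla V(x),f(x)+g(x)u}\nonumber\\
&\quad\le\ip{\xi,v}+M\nrm{\nabla V(x)-\xi}+CL\nrm{x-p}\nonumber\\
&\quad\le C^2(M+CL)V(x).\label{eq:key}
\end{align}
Fix $\lambda>2C^2(M+CL)$. Then $u$ satisfies the inequality in \eqref{eq:K} strictly. On $S$ we have $K_\lambda=\U$. So $K_\lambda$ has nonempty compact convex values. Its graph is closed in $D\times\U$, and it is therefore a regulator.

Along any solution, $\frac d{dt}H(x(t))\le\lambda H(x(t))$ almost everywhere. Gr\"onwall's inequality and \eqref{eq:H} give (i). Statement (ii) follows from (i) and the equality $G_{K_\lambda}=F$ on $S$.

For (iii), the input chosen at $x\in O$ stays feasible near $x$, because the inequality is strict. A smooth partition of unity combines these inputs into a smooth selection on $O$. By (i), $S$ is weakly invariant, so on $S$ we can use the feedback of Lemma~\ref{lem:semiflow} in the Appendix.
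\end{proof}

For wedged sets the construction can be applied on both sides of the boundary. This gives a barrier that also acts inside the set.

\begin{corr}\label{cor:wedged}
Let $S$ be nonempty, compact, and wedged. Then $S$ has local projections. Moreover, there is $h\in\mathcal C^1(D)$, depending only on $S$, with $S=\{h\le0\}$ and $\intr S=\{h<0\}$, such that the following holds. For every system satisfying Assumption~\ref{as:sys} and \eqref{eq:clarke}, and all large $\lambda$, the map
\begin{equation}\label{eq:two}
x\mapsto\{u\in\U:L_fh(x)+L_gh(x)u\le\lambda|h(x)|\}
\end{equation}
is a regulator that keeps both $S$ and $\intr S$ invariant.
\end{corr}

\begin{proof}
Locally $S=\{(y,z):z\le\varphi(y)\}$, with $\varphi$ Lipschitz of some constant $\ell$. Let $\nu(y,z)=(\ell+1)\nrm y+|z|$. If $z>\varphi(y)$ and $z'\le\varphi(y')$, then
\[
\nu(y-y',z-z')\ge\nrm{y-y'}+z-\varphi(y).
\]
So $(y,\varphi(y))$ is the unique $\nu$-nearest point to $(y,z)$ when the latter is close to the boundary point under consideration.

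The set $S'=\R^n\setminus\intr S$ is also wedged. It has the same boundary as $S$, and $N_{S'}=-N_S$ there \cite{rock}. Let $V'$ be given by Lemma~\ref{lem:smooth} for $S'$. Take a smooth $\zeta:\R^n\to[0,1]$ that equals $1$ near $\partial S$ and is supported so close to $\partial S$ that $V'$ is defined on $\supp\zeta\cap\intr S$. Put
\[
h=\begin{cases}H&\text{on }D\setminus\intr S,\\ -\zeta (V')^2-(1-\zeta)&\text{on }\intr S.\end{cases}
\]
As before, $h$ is $\mathcal C^1$, with zero gradient on $\partial S$.

Outside $\intr S$, the set \eqref{eq:two} is nonempty by Theorem~\ref{thm:single}. Inside, $-\nabla V'$ is close to $N_S(p)$ in the sense of \eqref{eq:V}. The computation \eqref{eq:key} then gives an input with $\ip{-\nabla V',f+gu}\le C'V'$, for a constant $C'$. This proves feasibility near $\partial S$ when $\lambda\ge2C'$. On the remaining compact part of $S$, $|h|$ is bounded away from zero, so a large $\lambda$ suffices. Finally, $\dot h\le\lambda|h|$ preserves both $h\le0$ and $h<0$.
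\end{proof}

On $S$, the inequality in \eqref{eq:two} is the usual CBF inequality with $\alpha(s)=\lambda s$.

\subsection{Invariance of Multiple Sets}

We return to the intersection $S_I$. Under Assumption~\ref{as:eb} it may be neither wedged nor of positive reach. Nevertheless, a suitable norm always exists.

\begin{lemma}\label{lem:cube}
Under Assumption~\ref{as:eb}, $S_I$ has local projections.
\end{lemma}

\begin{proof}
Fix $\bar x\in\partial S_I$. Put $a_i=\nabla h_i(\bar x)$ and $X_J=\spn\{a_i:i\in J\}$ for $J\subset\{1,\dots,N_h\}$. We choose vectors $q_1,\dots,q_n$ in turn, writing $Y_E=\spn\{q_l:l\in E\}$. Choose $q_l$ outside all proper subspaces of the form $X_J+Y_E$ with $E\subset\{1,\dots,l-1\}$; there are finitely many of them. The $q_l$ form a basis, and by induction
\[
\dim(X_J+Y_E)=\min\{n,\dim X_J+|E|\}.
\]
In particular,
\begin{equation}\label{eq:generic}
X_J\cap Y_E\ne\{0\}\ \Longrightarrow\ X_J+Y_E=\R^n.
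\end{equation}
Let $\nu(z)=\max_l|\ip{q_l,z}|$.

Suppose that points $x_j\to\bar x$ each have two distinct $\nu$-nearest points $p_j,p_j'$, at distance $r_j>0$. Both sequences tend to $\bar x$. After passing to a subsequence,
\[
(p_j'-p_j)/\nrm{p_j'-p_j}\to e,\qquad \nrm e=1.
\]
We may also assume that the set $J_0=I(p_j)$, the set $E_0=\{l:|\ip{q_l,x_j-p_j}|=r_j\}$, and the signs $\sigma_l$ of $\ip{q_l,x_j-p_j}$ for $l\in E_0$ do not depend on $j$.

The set $\co\{\sigma_lq_l:l\in E_0\}$ meets $N_{S_I}(p_j)$. Otherwise, separation gives $v\in T_{S_I}(p_j)$ with $\ip{\sigma_lq_l,v}>0$ for all $l\in E_0$. Points of $S_I$ of the form $p_j+tv+o(t)$ would then be $\nu$-closer to $x_j$ than $p_j$ is.

Choose a common point for each $j$. These points are bounded. By Lemma~\ref{lem:cones} in the Appendix, they are nonnegative combinations of the $\nabla h_i(p_j)$, $i\in J_0$, with uniformly bounded coefficients. Passing to a limit and discarding zero coefficients, we obtain
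\begin{equation}\label{eq:kkt}
\sum_{l\in E}\mu_l\sigma_lq_l=\sum_{i\in J}\eta_ia_i,
\end{equation}
where $E\subset E_0$, $J\subset J_0$, all $\mu_l$ and $\eta_i$ are positive, and $\sum_l\mu_l=1$. The left side is nonzero because the $q_l$ are independent. Hence $X_J+Y_E=\R^n$ by \eqref{eq:generic}.

For $l\in E$,
\[
\ip{\sigma_lq_l,x_j-p_j'}\le r_j=\ip{\sigma_lq_l,x_j-p_j},
\]
so $\ip{\sigma_lq_l,e}\ge0$. For $i\in J$ we have $h_i(p_j')\le0=h_i(p_j)$. The mean value theorem and continuity of $\nabla h_i$ give $\ip{a_i,e}\le0$. Taking the inner product of \eqref{eq:kkt} with $e$ shows that all these inequalities are equalities. Thus the unit vector $e$ is orthogonal to $X_J+Y_E=\R^n$, a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $h_1,\dots,h_{N_h}\in\mathcal C^1(\R^n)$ satisfy Assumption~\ref{as:eb}. There are an open set $D\supset S_I$ and a function $H\in\mathcal C^1(D)$, depending only on $S_I$ and satisfying \eqref{eq:H} with $S=S_I$, such that for every system satisfying Assumption~\ref{as:sys} the following are equivalent:
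\begin{itemize}
\item[(a)] $S_I$ is weakly invariant.
\item[(b)] For each $x\in\partial S_I$ there is $u\in\U$ with
\[
L_fh_i(x)+L_gh_i(x)u\le0\quad\text{for all }i\in I(x).
\]
\item[(c)] For some $\lambda\ge0$, $K_\lambda(x)\ne\emptyset$ for all $x\in D$.
\item[(d)] $S_I$ has a safe regulator.
\end{itemize}
When they hold, conclusions (i)--(iii) of Theorem~\ref{thm:single} hold for $S_I$ and all sufficiently large $\lambda$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cube}, we may take $D$ and $H$ from Theorem~\ref{thm:single}. Fact (F4) and Lemma~\ref{lem:cones} show that (a) implies (b). By Lemma~\ref{lem:cones}, (b) is condition \eqref{eq:clarke} for $S_I$, so Theorem~\ref{thm:single} gives (c) and the last assertion. Under (c), $K_\lambda$ is a regulator, and it is safe by Gr\"onwall's inequality. Finally, (d) implies (a) by (F3).
\end{proof}

By Remark~\ref{rem:ugp}, Assumption~\ref{as:eb} and condition (b) hold whenever \cite[Cor.~2]{ugp} applies. By (ii), the closed loop then contains every safe trajectory obtained there. Theorem~\ref{thm:main} also applies to Examples~\ref{ex:square} and~\ref{ex:aim}.

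Under (b), the problem
\begin{equation}\label{eq:opt}
\begin{aligned}
\min_{u\in\U}\quad&\mathcal J(x,u)\\
\text{s.t.}\quad&L_fH(x)+L_gH(x)u\le\lambda H(x)
\end{aligned}
\end{equation}
is feasible on all of $D$ for large $\lambda$. If $\U$ is a polytope and the cost is linear or quadratic in $u$, it is a linear or quadratic program. Every measurable feasible feedback has Filippov solutions on $[0,\infty)$ from each point of $S_I$, and all of them are safe. They may slide along $\partial S_I$; existence of Carath\'eodory solutions is asserted only for the selection in (iii).

Since $H$ does not depend on the dynamics, it also handles unmeasured disturbances. In the next statement, the input in (b) may depend on the disturbance, although the regulator does not.

\begin{corr}\label{cor:dist}
Let Assumption~\ref{as:eb} hold. Replace $f$ by a continuous map $f(x,w)$ that is locally Lipschitz in $x$, uniformly for $w$ in a nonempty compact set $\mathcal W$. Then one regulator is safe for all measurable $w(\cdot)$ with values in $\mathcal W$ if and only if (b) holds for each fixed $w\in\mathcal W$.
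\end{corr}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main} with constant $w$. Conversely, $M$ and $L$ in \eqref{eq:key} can be chosen independently of $w$. So for one $\lambda$, all the sets $K_\lambda^w(x)$ defined by \eqref{eq:K} are nonempty. A minimizer of $L_gH(x)u$ over $\U$ belongs to each of them. Their intersection is therefore a regulator, and it enforces $\dot H\le\lambda H$ for every $w(\cdot)$.
\end{proof}

\subsection{Invariance of Unions and Intersections}

Let $\beta$ be an expression formed from $h_1,\dots,h_{N_h}\in\mathcal C^1(\R^n)$ by binary $\max$ and $\min$ operations, with each index occurring once. Then $S=\{\beta\le0\}$ is a nested intersection and union of the sets $S_i$. Call $i$ \emph{essential} at $x\in\partial S$ if every subexpression containing $h_i$, including $h_i$ itself, vanishes at $x$. If an operation has value zero at $x$, an argument that is nonzero at $x$ does not affect it nearby. So near $x$, $\beta$ equals a reduced expression in the essential $h_i$ only.

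For a union, a single trajectory needs to respect only one of the constraints at a corner. The next theorem shows that a safe regulator needs an input that respects all essential constraints at once, and needs nothing more.

\begin{theorem}\label{thm:bool}
Let $S=\{\beta\le0\}$ be nonempty and compact. Suppose that at each $x\in\partial S$ the gradients of the essential $h_i$ are linearly independent. The following are equivalent:
\begin{itemize}
\item[(a)] For each $x\in\partial S$, some $u\in\U$ satisfies $L_fh_i(x)+L_gh_i(x)u\le0$ for all essential $i$.
\item[(b)] The Clarke tangency condition \eqref{eq:clarke} holds.
\item[(c)] $S$ has a safe regulator.
\end{itemize}
Moreover, $S$ is wedged, so Corollary~\ref{cor:wedged} applies.
\end{theorem}

\begin{proof}
Fix $\bar x\in\partial S$. By independence, there are vectors $v$ with $\ip{\nabla h_i(\bar x),v}<0$ for all essential $i$. For any such $v$ there is $c>0$ with $\beta(x+tv)\le\beta(x)-ct$ for $x$ near $\bar x$ and small $t\ge0$. Since $\beta$ is locally Lipschitz, $S$ is locally one side of a Lipschitz graph over $v^\perp$, and $v\in T_S(\bar x)$. As $T_S(\bar x)$ is closed, it also contains every vector satisfying the non-strict inequalities. So (a) implies (b), and (b) implies (c) by Corollary~\ref{cor:wedged}.

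Suppose now that $K$ is safe and that (a) fails at $\bar x$. Number the essential indices $1,\dots,r$, and let $\beta$ denote the reduced expression. The compact convex set
\[
\{(\ip{\nabla h_i(\bar x),v})_{i\le r}:v\in F(\bar x)\}
\]
misses the nonpositive orthant. Separation gives $\eta_i\ge0$ with $\sum_i\eta_i\ip{\nabla h_i(\bar x),v}>0$ on $F(\bar x)$. By compactness we may take all $\eta_i>0$. Replacing $h_i$ by $\eta_ih_i$ does not change $S$. We may thus assume that $\tau=h_1+\dots+h_r$ increases strictly along all trajectories near $\bar x$.

Complete $y=(h_1,\dots,h_r)$ to local coordinates $(y,z)$ centered at $\bar x$. For each operation in $\beta$, take its first argument minus its second. Collect these differences in a vector $a(y)$ for the $\max$ operations and a vector $b(y)$ for the $\min$ operations. The value of an operation and the difference of its arguments determine both arguments continuously. Working from the outermost operation inward shows that $y\mapsto(\beta,a,b)$ is a homeomorphism of $\R^r$ fixing $0$, and that
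\begin{equation}\label{eq:tree}
\begin{aligned}
a=0&\ \Longrightarrow\ y_i\ge\beta\quad\text{for all }i,\\
b=0&\ \Longrightarrow\ y_i\le\beta\quad\text{for all }i.
\end{aligned}
\end{equation}
Fix a small $\eps>0$. For $\nrm{b'}\le\eps$, let $\pi(b')$ be the point with $z=0$ and $(\beta,a,b)=(0,0,b')$. Then $\pi(b')\in S$, and $\tau(\pi(b'))\ge0$ by \eqref{eq:tree}.

Let $\Phi_j^t$ be the flows of the smooth approximations of $K$ in (F3). Their speeds are bounded uniformly near $\bar x$. So there is $T>0$, independent of $j$ and $b'$, such that the solutions from $\pi(b')$ stay in a small compact neighborhood of $\bar x$ on $[0,T]$ and
\[
\nrm{b'-b(\Phi_j^T(\pi(b')))}\le\eps .
\]
Brouwer's theorem, applied to $b'\mapsto b'-b(\Phi_j^T(\pi(b')))$, gives $b_j'$ with $b(\Phi_j^T(\pi(b_j')))=0$. If there is no $\min$ operation, the ball is a point and this step is trivial.

By (F3), a subsequence of these solutions converges to a solution $x(\cdot)$ of \eqref{eq:cl} with $x(0)\in S$, $\tau(x(0))\ge0$, and $b(x(T))=0$. Since $\tau(x(T))>0$, some $y_i$ is positive at $x(T)$. Then \eqref{eq:tree} gives $\beta(x(T))>0$, which contradicts safety.
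\end{proof}

\subsection{Sharpness of the Error Bound}

Assumption~\ref{as:eb} says that the constraint violation is at least a constant times the distance to $S_I$. No bound of smaller order suffices, even together with pairwise transversality and Clarke tangency.

\begin{theorem}\label{thm:sharp}
Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(r)/r\to0$ as $r\downarrow0$. There are $h_1,h_2,h_3\in\mathcal C^1(\R^4)$, with pairwise linearly independent gradients, and a system satisfying Assumption~\ref{as:sys}, such that:
\begin{itemize}
\item $S_I$ is compact, is weakly invariant, and satisfies \eqref{eq:clarke};
\item $\max_ih_i\ge\omega(d_{S_I})$ near $S_I$;
\item $S_I$ has no safe regulator.
\end{itemize}
\end{theorem}

\begin{proof}
Write $x=(s,y,z_1,z_2)$ and let
\[
P=\{(s,y):y\in\{0,s^2\},\ s^2+y^2\le\tfrac14\}.
\]
Let $\Delta$ be a regularized distance to $P$ \cite[Ch.~VI]{stein}. It is smooth off $P$ with bounded gradient, and after scaling $2d_P\le\Delta\le c\,d_P$ for some $c$. Choose a continuous nondecreasing $\eta$ on $[0,\infty)$, vanishing exactly at $0$, with $\eta(r/2)\ge6\omega(r)/r$ for small $r>0$. Then $\psi=\int_0^\Delta\eta$ is $\mathcal C^1$, is nonnegative, vanishes exactly on $P$, and satisfies $\psi\ge3\omega(2d_P)$ near $P$. Put
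\[
h_1=z_1,\quad h_2=z_2,\quad h_3=\psi(s,y)-z_1-z_2.
\]
The gradients are pairwise independent, and $S_I=P\times\{0\}$.

With $\mu=\max_ih_i(x)$, we have $0\le\psi\le3\mu$ and $-2\mu\le z_1,z_2\le\mu$. Let $x$ be near $S_I$. If $2d_P(s,y)\ge d_{S_I}(x)$, then $\mu\ge\psi/3\ge\omega(d_{S_I}(x))$. Otherwise $3\mu\ge\nrm{(z_1,z_2)}\ge d_{S_I}(x)/2$, and the same bound follows from $\omega(r)=o(r)$.

Take the system
\[
\dot s=\tfrac14-s^2-y^2,\quad \dot y=u\in[-1,1],\quad \dot z_1=\dot z_2=0.
\]
The inputs $u=0$ and $u=2s\dot s$ keep the state on the lower and upper branch of $P$, respectively. The corresponding velocities vanish at the endpoints and are Clarke tangent elsewhere. This includes the origin, where the two branches have a common tangent.

Suppose that $K$ is a safe regulator on $D$. Choose $T>0$ so that all trajectories starting close enough to $0$ remain, on $[0,T]$, in a compact subset of $D$ on which $\dot s\ge1/8$. Put $\gamma(x)=y-s^2/2$. For small $s_0>0$, let $\Sigma$ be the segment from $(s_0,0,0,0)$ to $(s_0,s_0^2,0,0)$.

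Consider the smooth approximations of $K$ in (F3). Along a subsequence, their solutions from the two endpoints of $\Sigma$ converge to solutions of \eqref{eq:cl}. These limits lie in $S_I\cap\{s>0\}$, so each stays on its own branch, and $\gamma$ has opposite signs on them at time $T$. By the intermediate value theorem, all late approximations in the subsequence have a solution from $\Sigma$ with $\gamma(x(T))=0$. In the limit, so does \eqref{eq:cl}.

Letting $s_0\downarrow0$ and using (F3) again, we obtain a solution of \eqref{eq:cl} with $x(0)=0$, $\gamma(x(T))=0$, and $s(T)\ge T/8$. Its endpoint lies strictly between the branches, a contradiction.
\end{proof}

In this example $\bigcap_iT_{S_i}$ is the whole $(s,y)$-plane and is larger than $T_{S_I}$. Thus, for three sets, pairwise transversality alone does not give the cone identity of \cite[Lem.~7]{ugp}.

The obstruction comes from the convexification in \eqref{eq:cl}. If only Carath\'eodory solutions are counted, proximal aiming and semiflow selection together remove every condition on the constraints.

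\begin{theorem}\label{thm:cara}
A nonempty compact set $S$ is weakly invariant if and only if there is a Borel map $k:\R^n\to\U$ such that $\dot x=f(x)+g(x)k(x)$ has a Carath\'eodory solution on $[0,\infty)$ from each point of $S$, and all its Carath\'eodory solutions starting in $S$ remain in $S$.
\end{theorem}

\begin{proof}
Such a feedback clearly gives weak invariance. Conversely, define $k$ on $S$ by Lemma~\ref{lem:semiflow}. Let $p(x)$ be a Borel choice of Euclidean nearest point. For $x\notin S$, let $k(x)$ be a Borel choice of minimizer of $\ip{x-p(x),g(x)u}$ over $\U$. Both choices exist by the measurable maximum theorem \cite[Thm.~18.19]{ab}.

The vector $x-p(x)$ is a Fr\'echet normal at $p(x)$. By (F1) and (F4), its inner product with some element of $F(p(x))$ is nonpositive. So on each bounded set there is $L$ with
\[
\ip{x-p(x),f(x)+g(x)k(x)}\le L\,d_S(x)^2.
\]
Let $x(\cdot)$ be a solution. The function $t'\mapsto\nrm{x(t')-p(x(t))}^2-d_S(x(t'))^2$ is minimal at $t'=t$. Hence, for almost every $t$,
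\[
\tfrac d{dt}d_S(x)^2=2\ip{x-p(x),\dot x}\le2L\,d_S(x)^2.
\]
Gr\"onwall's inequality completes the proof.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{as:sys}, a compact intersection of $\mathcal C^1$ constraints with a linear error bound can be made strongly invariant exactly when it is weakly invariant. One barrier function serves all such systems, and the order of the error bound cannot be relaxed. For the unions and intersections of Theorem~\ref{thm:bool}, the exact condition is Clarke tangency. The barrier is built from local distance functions and partitions of unity, and we make no claim about the cost of evaluating it. Efficient constructions, and a tangential characterization of safe regulators on arbitrary closed sets, are left for future work.

\section{Appendix}

We use the following facts. See \cite[Ch.~6]{rw} for (F1), \cite[Ch.~2]{clsw} for (F2), and \cite{ac} for (F3) and (F4).

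\emph{(F1)} The cone $T_S(p)$ is closed, convex, and contained in $T_S^B(p)$. The Fr\'echet normals at $p$ form the polar of $T_S^B(p)$. Any limit of Fr\'echet normals at points $p_j\to p$ lies in $N_S(p)$.

\emph{(F2)} For locally Lipschitz $V$, the set $\partial V(x)$ is the convex hull of the limits of gradients at points tending to $x$. The map $\partial V$ is upper semicontinuous with compact values. The sum and product rules hold as inclusions. If $\theta$ is nondecreasing and $1$-Lipschitz, then $\partial(\theta\circ V)(x)\subset[0,1]\,\partial V(x)$.

\emph{(F3)} Let $K$ be a regulator on $D$. Solutions of \eqref{eq:cl} exist locally and can be continued while they remain in a compact subset of $D$. The solutions on $[0,T]$ with values in a fixed compact subset of $D$ form a compact set under uniform convergence. Partitions of unity give smooth maps $k_j:D\to\U$ with $k_j(x)\in\co K(D\cap B(x,1/j))$. If $x_j$ solves $\dot x=f(x)+g(x)k_j(x)$ on $[0,T]$ within a fixed compact subset of $D$, then a subsequence converges uniformly to a solution of \eqref{eq:cl}.

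\emph{(F4)} For a trajectory $x(\cdot)$, every cluster point of $(x(t)-x(0))/t$ as $t\downarrow0$ lies in $F(x(0))$. In particular, weak invariance of $S$ implies $F(p)\cap T_S^B(p)\ne\emptyset$ for all $p\in S$.

The next lemma is a well-known consequence of an error bound.

\begin{lemma}\label{lem:cones}
Under Assumption~\ref{as:eb}, for $p\in S_I$ both $T_{S_I}(p)$ and $T^B_{S_I}(p)$ equal
\[
\Lambda=\{v:\ip{\nabla h_i(p),v}\le0\text{ for all }i\in I(p)\}.
\]
Each $\xi\in N_{S_I}(p)$ has the form $\sum_{i\in I(p)}\eta_i\nabla h_i(p)$, with $\eta_i\ge0$ and $\sum_i\eta_i\le\kappa\nrm\xi$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the support function of $Q=\co(\{0\}\cup\{\nabla h_i(p):i\in I(p)\})$. As $y\to p$ in $S_I$ and $t\downarrow0$, \eqref{eq:eb} gives
\[
d_{S_I}(y+tv)\le\kappa t\sigma(v)+o(t).
\]
Hence $\Lambda\subset T_{S_I}(p)$. Differentiating the active constraints gives $T^B_{S_I}(p)\subset\Lambda$, so the three cones coincide.

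By (F1), $\xi$ is then a Fr\'echet normal. If $p_t$ is a nearest point to $p+tv$, then $\nrm{p_t-p}\le2t\nrm v$, and
\begin{align*}
t\ip{\xi,v}&=\ip{\xi,p+tv-p_t}+\ip{\xi,p_t-p}\\
&\le\kappa t\nrm\xi\sigma(v)+o(t).
\end{align*}
So $\ip{\xi,v}\le\kappa\nrm\xi\sigma(v)$ for all $v$, which means $\xi\in\kappa\nrm\xi Q$.
\end{proof}

The last lemma applies the selection method of \cite{ck} to safe trajectories and differentiates the resulting semiflow.

\begin{lemma}\label{lem:semiflow}
If $S$ is compact and weakly invariant, there is a Borel map $k:S\to\U$ such that, from each point of $S$, the equation $\dot x=f(x)+g(x)k(x)$ has a Carath\'eodory solution $[0,\infty)\to S$.
\end{lemma}

\begin{proof}
By (F3) with $K\equiv\U$, the trajectories $\phi:[0,\infty)\to S$ form a compact metrizable space under locally uniform convergence. Let $\Gamma_0(x)$ be the set of those starting at $x$. This map has nonempty values and a closed graph. Enumerate as $J_1,J_2,\dots$ the continuous functionals
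\[
\phi\mapsto\int_0^\infty e^{-at}\ip{e_l,\phi(t)}\,dt,
\]
where $a$ is a positive integer and $e_l$ is a coordinate vector. They separate trajectories, by the substitution $r=e^{-t}$ and the Weierstrass theorem. Let $\Gamma_j(x)$ be the set of minimizers of $J_j$ in $\Gamma_{j-1}(x)$. These nested nonempty compact sets intersect in a single trajectory $\phi_x$.

Write $\phi^t=\phi(t+\cdot)$, and let $\phi\oplus_t\psi$ follow $\phi$ until time $t$ and $\psi$ afterwards. We claim that $\phi\in\Gamma_j(x)$ implies $\phi^t\in\Gamma_j(\phi(t))$, and $\phi\oplus_t\psi\in\Gamma_j(x)$ for every $\psi\in\Gamma_j(\phi(t))$. This is clear for $j=0$. Assume it for $j-1$, and take $\phi\in\Gamma_j(x)$ and $\psi\in\Gamma_{j-1}(\phi(t))$. If $a$ is the exponent in $J_j$, then
\[
0\le J_j(\phi\oplus_t\psi)-J_j(\phi)=e^{-at}\big(J_j(\psi)-J_j(\phi^t)\big).
\]
So $\phi^t$ is a minimizer, and equality holds whenever $\psi$ is a minimizer. This proves the claim. It follows that
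\begin{equation}\label{eq:semi}
\phi_x(t+t')=\phi_{\phi_x(t)}(t').
\end{equation}

Each $\Gamma_j$ is Borel measurable by the measurable maximum theorem \cite[Thm.~18.19]{ab}. For a closed set $A$ of trajectories,
\[
\{x:\phi_x\in A\}=\bigcap_j\{x:\Gamma_j(x)\cap A\ne\emptyset\},
\]
so $x\mapsto\phi_x$ is Borel. Therefore $v(x)=\lim_{j\to\infty}j(\phi_x(1/j)-x)$ is a Borel function on the Borel set $E$ where the limit exists. By (F4), $v(x)\in F(x)$. Filippov's implicit function theorem \cite[Thm.~18.17]{ab} gives a Borel map $k:E\to\U$ with $f+gk=v$. Extend $k$ by a constant on $S\setminus E$. Whenever $\phi_x$ is differentiable at $t$, \eqref{eq:semi} shows that $\phi_x(t)\in E$ and $\dot\phi_x(t)=v(\phi_x(t))$. Hence $\phi_x$ is the required solution.
\end{proof}

\end{document}
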